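# A Gap Absorbs Misspecification in Offline Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A positive action gap $\Delta$ accelerates offline reinforcement learning (RL) in linear MDPs, provided the linear model is exact. When the model has error $\zeta$, known bounds under partial coverage keep a term that no amount of data removes. Online algorithms remove it only when $\zeta\lesssim\Delta/\sqrt d$, where $d$ is the feature dimension. We show that offline data covering the optimal policy break this barrier. If the optimal actions are unique and the inherent Bellman error satisfies $\zeta\le\Delta/(16H)$, then $K$ episodes of length $H$ give sub-optimality $\tilde O(C^*H^4\Delta^{-1}\sqrt{d/K})$, **with no term in $\zeta$**. The admissible error depends on neither $d$ nor the concentrability coefficient $C^*$. The result holds for adaptive data and for arbitrary function classes, with $d$ replaced by the metric entropy at the single scale $\Delta/(16H)$. Our algorithm is pessimistic over a small random committee of value functions. Lower bounds show that the threshold $\Delta/H$ is tight up to a constant, and that the dependence on $d$, $C^*$ and $K$ is tight up to logarithms. We also locate a second transition, near $\zeta=\Delta/(H\sqrt d)$, below which the rate improves to $\mathrm{poly}(d)/K$.

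## 1 Introduction

Offline RL learns a policy from logged episodes. The logs rarely cover every state and action, so the theory assumes only that they cover an optimal policy. In linear MDPs, pessimism then gives sub-optimality of order $1/\sqrt K$ (Jin et al., 2021). Nguyen-Tang et al. (2023) showed that a gap between optimal and sub-optimal actions improves this to $\tilde O(1/K)$, and to zero under further conditions.

These results are meant to explain why offline RL can do better than its worst case. Yet features are never exact, and the explanation is fragile without exactness. Misspecified bounds under partial coverage contain an *error floor*, a term that stays positive as $K\to\infty$ (Xie et al., 2021; Golowich and Moitra, 2024). This is true even of bounds that assume a gap (Chen and Jiang, 2022).

A model error well below the gap changes no optimal action, so one might hope that it costs nothing. Two obstacles stand in the way. Pointwise pessimism extrapolates, which can inflate the error by $\sqrt d$. Pessimism at the initial state controls only an average, within which a small error on many states can hide a wrong action on a few. Even with a simulator the hope is false: an error equal to a small constant fraction of the gap can force exponentially many queries (Du et al., 2020a; Lattimore et al., 2020). We therefore ask:

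> *How much misspecification can a gap absorb when the data cover only the optimal policy, and at what rate?*

### Our Contributions

Let $\zeta$ be the inherent Bellman error and set $\rho:=H\zeta/\Delta$.

1. **No error floor.** For $\rho\le1/16$, the sub-optimality tends to zero at a rate polynomial in all parameters (Theorem 1). To our knowledge, this is the first such guarantee under partial coverage whose tolerance is free of both the dimension and the coverage coefficient.
2. **Fast rates.** The same algorithm attains a $1/K$ rate, with a constant governed by a star number (Theorem 2). For linear classes this constant is polynomial in $d$ when $\rho\lesssim1/\sqrt d$.
3. **Lower bounds on the rate.** The constant in a $1/K$ rate must grow exponentially in $d\rho^2$. At fixed horizon, Theorem 1 is optimal over general classes up to $\sqrt{\log K}$ (Theorem 3).
4. **Necessity of the assumptions.** A floor is unavoidable for $\rho\ge3/2$. It is also unavoidable for every $\zeta>0$ if optimal actions may tie (Theorem 4).

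| Misspecification | Upper bound | Lower bound |
|---|---|---|
| $\rho\le1/(64\sqrt d)$ | $C^*d^3/K$ | $\rho\, C^*/K$ |
| $\rho\le1/64$ | $C^*\min\{\sqrt{d/K},\ d^3e^{O(d\rho^2\log(1/\rho))}/K\}$ | $\rho\, C^*\min\{1/\sqrt K,\ e^{\Omega(d\rho^2)}/K\}$ |
| $\rho=1/16$, $d\gtrsim\log K$ | $C^*\sqrt{d/K}$ | $C^*\sqrt{d/K}$ |
| $\rho\ge3/2$ | | $\Delta/3$ for every $K$ |

*Table 1: Sub-optimality with $d$-dimensional linear classes. The first three rows omit logarithms, powers of $H$ and $\Delta$, and truncation for small $K$.*

## 2 Related Work

**Instance-dependent bounds for offline RL.** Fast rates under a gap or margin are known with uniform coverage (Hu et al., 2021), in tabular MDPs (Wang et al., 2022), and in exact linear MDPs (Nguyen-Tang et al., 2023). For general classes, Chen and Jiang (2022) combine a gap with realizable density ratios. Liu et al. (2026) show that Bellman completeness and partial coverage do not suffice alone, but do suffice with a gap. We borrow from Chen and Jiang the idea of trusting only candidates that themselves have a gap, and we apply it state by state.

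**Misspecification and gaps.** A gap absorbs errors of order $\Delta/\sqrt d$, up to horizon factors, in deterministic systems (Du et al., 2020b), linear bandits (Zhang et al., 2023) and online linear MDPs (Zhang et al., 2024). In offline RL without a gap, Golowich and Moitra (2024) show that a floor of order $\sqrt\zeta$ is unavoidable under single-policy feature coverage. Amortila et al. (2024) introduce disagreement-based regression, which keeps distribution shift from amplifying a uniform error. Their offline guarantee assumes all-policy coverage and retains a floor. Our Bellman test is a variant of their regression and of the Scheffé tests of Devroye and Lugosi (2001).

**Ensembles and committees.** Taking a minimum over several critics is common in practice (An et al., 2021). We choose the critics by a *stable lottery*, a notion from social choice due to Cheng et al. (2020). Our star number is a variant of those of Hanneke and Yang (2015) and Foster et al. (2021). Our lower bounds hide information in unlabeled states, following Foster et al. (2022) and Jia et al. (2024).

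## 3 Problem Setting

**Episodic MDPs.** The MDP has horizon $H$, a countable state space, finite action sets that may depend on the state and step, and rewards in $[0,1]$. No bound depends on the number of states or actions. Let $Q_h^*,V_h^*$ be the optimal value functions, $\pi^*$ a deterministic optimal policy, and $d_h^*$ its occupancy at step $h$. We use the same symbol for an occupancy and its state marginal.

For a function $g(s,a)$, put $V_g(s)=\max_a g(s,a)$. Let $\mathrm{gap}_g(s)$ be the largest entry of $g(s,\cdot)$ minus the second largest. It is $0$ at a tie and $\infty$ if there is only one action. Write $\mathrm{gap}_h=\mathrm{gap}_{Q_h^*}$ and
$$T_hf(s,a)=\mathbb E[r_h+V_f(s_{h+1})\mid s_h=s,\ a_h=a].$$

**Function approximation.** The learner has classes $\mathcal F_h$ of functions with $\|f\|_\infty\le H-h+1$, and $\mathcal F_{H+1}=\{0\}$.

**Definition 1.** The classes have *inherent Bellman error* at most $\zeta$ if
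$$\inf_{g\in\mathcal F_h}\|g-T_hf\|_\infty\le\zeta\qquad\text{for all }h\text{ and }f\in\mathcal F_{h+1}.$$

The *linear classes* of features $\phi_h(s,a)\in\mathbb R^d$ are $\mathcal F_h=\{\phi_h^\top\theta:\|\phi_h^\top\theta\|_\infty\le H-h+1\}$. Linear MDPs have $\zeta=0$. If the rewards and transitions are uniformly within $\zeta_0$ of linear, the latter in $\ell_1$ norm, then $T_hf$ is within $H\zeta_0$ of a linear function. Rescaling that function into $\mathcal F_h$ gives $\zeta\le2H\zeta_0$.

**Offline regime.** The data are $K$ episodes. Each is generated by an unknown, possibly history-dependent policy, which may be chosen using the earlier episodes. Let $\mu_h$ be the average, over the $K$ episodes, of the conditional law of $(s_h,a_h)$ given the earlier episodes. For a function of a step-$h$ transition $(s,a,r,s')$, we write $\hat{\mathbb E}_h$ for its sample mean and $\mathbb E_h$ for its mean when $(s,a)\sim\mu_h$.

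**Performance metric.** The learner outputs a possibly stochastic Markov policy $\hat\pi$, and $\mathrm{SubOpt}(\hat\pi)=\mathbb E[V_1^*(s_1)-V_1^{\hat\pi}(s_1)]$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

## 4 Committee Pessimism

### 4.1 Algorithm

The algorithm discards functions that visibly violate the Bellman equation. It then draws a committee of $k$ survivors. At each state it follows the member with the lowest value, among those that clearly prefer one action.

The inputs are tolerances $0<\tau\le t\le1/3$, a size $k\in\mathbb N\cup\{\infty\}$ and a confidence level $\delta\in(0,1)$. Let $\mathcal G_h\subseteq\mathcal F_h$ be a $\tau$-net in the supremum norm, with $|\mathcal G_h|\le N$. For linear classes we can take $N\le(1+2H/\tau)^d$. Put
$$\iota=\log(6HN^3/\delta),\qquad \beta=\frac{18H^2\iota}{\tau K}.$$

> **Algorithm 1 (Committee Pessimism).** Set $\mathcal V_{H+1}=\mathcal G_{H+1}=\{0\}$. For $h=H,\dots,1$:
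>
> 1. **Test.** A pair $(g,f)\in\mathcal G_h\times\mathcal G_{h+1}$ *passes* if, for all $g'\in\mathcal G_h$ and $b\in\{\pm1\}$,
> $$\hat{\mathbb E}_h\Big[\mathbf 1\{b(g-g')(s,a)>6\tau\}\,\big(b\,(g(s,a)-r-V_f(s'))-3\tau\big)\Big]\le\beta.\tag{1}$$
> Let $\mathcal V_h$ be the set of $g$ such that $(g,f)$ passes for some $f\in\mathcal V_{h+1}$. If it is empty, output any policy.
> 2. **Score.** Put $\sigma_g(s)=V_g(s)$ if $\mathrm{gap}_g(s)\ge12Ht$, and $\sigma_g(s)=\infty$ otherwise. For a committee $U$ and a challenger $g$, let
> $$B(U,g)=\{s:\sigma_g(s)<\min\nolimits_{g'\in U}\sigma_{g'}(s)\}.$$
> 3. **Elect.** Find a distribution $\Lambda_h$ on $\mathcal V_h^k$ such that
> $$\mathbb E_{U\sim\Lambda_h}\,\hat{\mathbb E}_h\,\mathbf 1\{s\in B(U,g)\}\le\frac1{k+1}\qquad\text{for all }g\in\mathcal V_h.\tag{2}$$
> If $k=\infty$, take the single committee $U=\mathcal V_h$.
> 4. **Act.** At state $s$, the policy $\hat\pi_h$ draws $U\sim\Lambda_h$, picks $g\in U$ of lowest score, and plays a greedy action of $g$.

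The distribution in (2) always exists (Lemma 5). The algorithm knows neither the behavior policy nor its support. It is information-theoretic, and we make no claim of computational efficiency.

### 4.2 Bounds without an error floor

**Assumption 1 (Single-policy concentrability).** $d_h^*(s,a)\le C^*\mu_h(s,a)$ for all $h,s,a$.

With adaptive data $C^*$ may be random. The upper bounds hold with its realized value.

**Assumption 2 (Gap).** For some $\Delta\in(0,H]$, $\mathrm{gap}_h(s)\ge\Delta$ whenever $d_h^*(s)>0$.

We first give a bound that does not need Assumption 2. Define
$$\Gamma(x)=\sum_{h=1}^H d_h^*\{s:\mathrm{gap}_h(s)<x\}.$$

**Theorem 1 (No error floor).** *Suppose that Assumption 1 holds and $\zeta\le t$. Run Algorithm 1 with $\tau=t$ and $k=\lceil(t/H)\sqrt{K/\iota}\,\rceil$. With probability at least $1-\delta$,*
$$\mathrm{SubOpt}(\hat\pi)\le H\,\Gamma(16Ht)+\frac{162\,C^*H^3}{t}\sqrt{\frac\iota K}.$$
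*In particular, if Assumption 2 holds and $\zeta\le\Delta/(16H)$, the choice $t=\Delta/(16H)$ gives*
$$\mathrm{SubOpt}(\hat\pi)\lesssim\frac{C^*H^4}{\Delta}\sqrt{\frac{\log(2HN/\delta)}K}.$$
*For linear classes, $\log N\le d\log(1+32H^2/\Delta)$.*

**Remark 1.** The net is not refined as $K$ grows. For Hölder balls, neural networks with bounded weights and other totally bounded classes, the complexity of the class affects only the constant, and not the exponent of $K$.

**Remark 2 (Zero sub-optimality).** Under Assumption 2, the proof bounds the probability that $\hat\pi_h$ errs under $d_h^*$ by $\varepsilon_K=162C^*(H/t)\sqrt{\iota/K}$. Playing the most likely action of $\hat\pi_h$ at most doubles this probability. That deterministic policy is exactly optimal once $2\varepsilon_K$ is below every positive $d_h^*(s)$.

**Comparing with Nguyen-Tang et al. (2023).** Their $\tilde O(1/K)$ bound needs an exact linear MDP, a known behavior support, and a lower bound on all positive behavior occupancies. We need none of these. They allow ties between optimal actions. Theorem 4 shows that ties cannot be allowed under Assumption 1 once $\zeta>0$.

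**Comparing with Chen and Jiang (2022).** Their robust bound has an additive term of order $H^2/\Delta$ times the approximation errors of their value and density-ratio classes. The structural assumptions differ from ours. Under Assumption 2 our bound has no such term.

### 4.3 Fast rates

**Definition 2.** The *star number* $\mathfrak s$ is the largest $n$ for which, at some step $h$, there are state-action pairs $z_1,\dots,z_n$ and differences $u_1,\dots,u_n\in\mathcal G_h-\mathcal G_h$ with
$$|u_i(z_i)|>6t\qquad\text{and}\qquad|u_i(z_j)|\le6\tau\quad(j\ne i).$$

**Theorem 2 (Fast rate).** *Suppose that Assumption 1 holds and $\zeta\le\tau$. Run Algorithm 1 with $k=\infty$. With probability at least $1-\delta$,*
$$\mathrm{SubOpt}(\hat\pi)\le H\,\Gamma(16Ht)+\frac{1152\,C^*H^5\,\mathfrak s\,\iota}{t\tau^2K}.$$
*For linear classes satisfying Assumption 2 and $\rho\le1/64$, suitable $t$ and $\tau$ give*
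$$\mathrm{SubOpt}(\hat\pi)\le\tilde O\Big(\frac{C^*H^8d^3}{\Delta^3K}\Big)\cdot e^{O(d\rho^2\log(1/\rho))}.$$
*The exponential factor can be dropped when $\rho\le1/(64\sqrt d)$.*

The $u_i$ in Definition 2 are distinct, so $\mathfrak s\le N^2$. Hence every totally bounded class admits a $1/K$ rate when $\rho\le1/16$, although the constant may be exponential in its entropy. Both theorems are linear in $C^*$, so the learner can choose between them without knowing $C^*$.

### 4.4 Lower bounds

Let $R_K$ be the minimax value of $\mathbb E\,\mathrm{SubOpt}(\hat\pi)$ over instances with inherent Bellman error at most $\zeta$, gap at least $\Delta$ at every state, and $C^*\le C$. In our hard instances the episodes are independent. The behavior is a known mixture of at most three Markov policies, and the state space is finite but grows with $K$.

**Theorem 3 (Rates).** *Let $C\ge6$, $\Delta\le1/6$, $K\ge2$ and $0<\rho\le1$.*

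*(a) For linear classes with $d\ge4$ and $H\ge3$,*
$$R_K\gtrsim\frac{\rho\Delta^2}{H^2}\min\Big\{1,\ \frac{C}{\Delta\sqrt K},\ \frac{C\,e^{d\rho^2/288}}{\Delta^2K}\Big\}.$$

*(b) If also $d\rho^2\ge600\log K$, then*
$$R_K\gtrsim\frac{\rho\Delta^2}{H^2}\min\Big\{1,\ \frac{C\rho}{\Delta}\sqrt{\frac d{K\log K}}\Big\}.$$

*(c) For general classes of cardinality at most $N$, with $N\ge K$ and $H=5$,*
$$R_K\gtrsim\rho\,\min\Big\{1,\ \frac C\Delta\sqrt{\frac{\log N}{K\log K}}\Big\}.$$

*For $H=3$, the instances in (a) and (b) have rewards and transitions within $\zeta$ of linear.*

By (a), the $1/\sqrt K$ term takes over once $\rho\ge12\sqrt{(\log K)/d}$. Part (c) with $\rho=1/16$ matches Theorem 1 in $C^*$, $\Delta$, $\log N$ and $K$, up to $\sqrt{\log K}$. In particular, the factor $C^*$ cannot be improved to $\sqrt{C^*}$.

**Theorem 4 (Floors).** *The following hold for linear classes, $C\ge4$ and every $K$.*

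*(a) If $d\ge3$, $H\ge3$, $\Delta\le1/6$ and $\zeta\ge\Delta/(2(H-2))$, then $R_K\ge\Delta/3$.*

*(b) Let $d\ge7$, $H=4$ and $0<\zeta\le1$. Allow ties between optimal actions, but require every positive value of $V_h^*(s)-Q_h^*(s,a)$ to be at least $1/2$. If only one optimal policy must be covered, the minimax risk is at least $\zeta/18$.*

## 5 Proof Overview

**For Theorem 1.** Test (1) looks only at places where two candidates differ by more than the misspecification. As a result, each survivor substantially underestimates $Q^*(s,\pi^*(s))$ on a set of $d^*$-mass only $O(C^*/K)$.

Survivors may still overestimate uncovered actions. Pessimism repairs this wherever some committee member scores no higher than a good approximation of $Q^*$. By (2), this happens outside $d^*$-mass $O(C^*/k)$. Each member brings its own exceptional set, so the total error is $O(C^*/k+kC^*/K)$. The choice $k\approx\sqrt K$ balances the two terms.

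**For Theorem 2.** The union of all the exceptional sets has mass $O(\mathfrak s/K)$. For linear classes, a star is a low-rank matrix close to the identity, and a rank argument of Alon (2009) bounds its size.

**For Theorems 3 and 4.** Nearly orthogonal features represent $m=e^{\Omega(d\rho^2)}$ unrelated decisions. The optimal policy visits one hidden decision much more often than the others, and the usually better action is wrong there. That action is so rare in the data that the hidden decision cannot be found. Above the threshold, the misspecification can conceal the whole gap.

## 6 Discussion

Under single-policy coverage, a gap absorbs inherent Bellman error up to order $\Delta/H$, and no further. The familiar level $\Delta/(H\sqrt d)$ separates fast from slow learning. It does not separate polynomial from exponential sample complexity, as it does with a simulator.

Several questions remain. The powers of $H$ are not matched, and for linear classes neither are those of $\Delta$. The algorithm needs a tolerance between $\zeta$ and $\Delta/(16H)$, and its running time is exponential in $d$. Our lower bounds use mixtures of behavior policies, so complete trajectories from a single Markov policy might allow better rates at short horizons.

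## Appendix A. Proofs of the Upper Bounds

Throughout, $\zeta\le\tau\le t$. For each $f\in\mathcal G_{h+1}$, fix $\Pi f\in\mathcal G_h$ with $\|\Pi f-T_hf\|_\infty\le2\tau$. Define $f^\circ_{H+1}=0$ and $f_h^\circ=\Pi f^\circ_{h+1}$. Since $T_h$ is non-expansive,
$$\|f_h^\circ-Q_h^*\|_\infty\le2H\tau\le 2Ht.\tag{3}$$

### A.1 Concentration and the Bellman test

**Lemma 1.** *Let $\psi$ be a fixed function of a step-$h$ transition, and let $\lambda>0$ satisfy $\lambda\|\psi\|_\infty\le1$. With probability at least $1-2e^{-x}$,*
$$|\hat{\mathbb E}_h\psi-\mathbb E_h\psi|\le\lambda\,\mathbb E_h\psi^2+\frac x{\lambda K}.$$

*Proof.* Let $\mathbb E'$ denote expectation over one episode given the earlier ones. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E'e^{\pm\lambda\psi}\le\exp(\pm\lambda\mathbb E'\psi+\lambda^2\mathbb E'\psi^2).$$
Iterating over episodes shows that $\exp\big(\pm\lambda K(\hat{\mathbb E}_h\psi-\mathbb E_h\psi)-\lambda^2K\mathbb E_h\psi^2\big)$ has mean at most one. Apply Markov's inequality to both signs. ∎

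We apply Lemma 1 to two families.

First, let $\psi$ be an integrand in (1), and let $E$ be the set in its indicator. Then $|\psi|\le3H\mathbf 1_E$. Taking $\lambda=\tau/(18H^2)$ and $x=\iota$ gives
$$|\hat{\mathbb E}_h\psi-\mathbb E_h\psi|\le\tfrac\tau2\,\mu_h(E)+\beta.\tag{4}$$

Second, if $k<\infty$, let $B=B(U,g)$ with $U\in\mathcal G_h^k$ and $g\in\mathcal G_h$. Taking $\psi=\mathbf 1\{s\in B\}$, $\lambda=1/2$ and $x=(k+1)\iota$ gives
$$\mu_h(B)\le2\,\hat{\mathbb E}_h\mathbf 1\{s\in B\}+4(k+1)\iota/K.\tag{5}$$

The total failure probability is at most $4HN^3e^{-\iota}+2H(Ne^{-\iota})^{k+1}\le\delta$. From now on, assume that (4) and (5) hold for all these choices.

**Lemma 2.** *Every pair $(\Pi f,f)$ passes, so $f_h^\circ\in\mathcal V_h$ for all $h$. Every passing pair $(g,f)$ satisfies*
$$\mathbb E_h(T_hf-g-8\tau)_+\le4\beta,\qquad\mu_h\{|g-\Pi f|>6\tau\}\le8\beta/\tau.$$

*Proof.* Write $w=b(g-T_hf)-3\tau$, so that $\mathbb E_h\psi=\mathbb E_h[\mathbf 1_Ew]$. If $g=\Pi f$, then $w\le-\tau$, and (4) gives $\hat{\mathbb E}_h\psi\le\beta$.

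Now let $(g,f)$ pass, and take $g'=\Pi f$. On $E$ we have $w>6\tau-2\tau-3\tau=\tau$. By (1) and (4),
$$\mathbb E_h[\mathbf 1_Ew]\le2\beta+\tfrac\tau2\mu_h(E)\le2\beta+\tfrac12\mathbb E_h[\mathbf 1_Ew].$$
Thus $\tau\mu_h(E)\le\mathbb E_h[\mathbf 1_Ew]\le4\beta$. Summing over both signs gives the second inequality. For $b=-1$ we have $(T_hf-g-8\tau)_+\le\mathbf 1_Ew$, which gives the first. ∎

### A.2 When the committee is right

For $g\in\mathcal V_h$, define the exceptional set
$$D_h(g)=\{s:g(s,\pi_h^*(s))<V_h^*(s)-9Ht\}.$$

**Lemma 3.** *For every $g\in\mathcal V_h$, $d_h^*(D_h(g))\le4C^*\beta/t$.*

*Proof.* By construction, $g=g_h$ extends to a sequence $g_h,\dots,g_{H+1}=0$ in which consecutive pairs pass. We have
$$Q_i^*-g_i=(T_ig_{i+1}-g_i)+\mathbb E[V_{i+1}^*(s')-V_{g_{i+1}}(s')\mid s,a].$$
Also $V_{i+1}^*(s')-V_{g_{i+1}}(s')\le(Q_{i+1}^*-g_{i+1})(s',\pi_{i+1}^*(s'))$. Iterating,
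$$V_h^*(s)-g(s,\pi_h^*(s))\le\mathbb E_{\pi^*}\Big[\sum_{i=h}^H(T_ig_{i+1}-g_i)(s_i,a_i)\ \Big|\ s_h=s\Big].\tag{6}$$
On $D_h(g)$, the conditional mean of $\sum_i(T_ig_{i+1}-g_i-8\tau)_+$ therefore exceeds $Ht$. Its unconditional mean is at most $4HC^*\beta$, by Assumption 1 and Lemma 2. Apply Markov's inequality. ∎

**Lemma 4.** *Suppose that $\mathrm{gap}_h(s)\ge16Ht$, that $s\notin B(U,f_h^\circ)$, and that $s\notin D_h(g)$ for all $g\in U$. Then the committee $U$ plays $\pi_h^*(s)$ at $s$.*

*Proof.* By (3), $f_h^\circ$ has gap at least $12Ht$ at $s$, so its score is at most $V_h^*(s)+2Ht$. Since $s\notin B(U,f^\circ_h)$, the selected member $g$ scores no higher. Hence $\mathrm{gap}_g(s)\ge12Ht$ and $V_g(s)\le V_h^*(s)+2Ht$. Since $s\notin D_h(g)$,
$$V_g(s)-g(s,\pi_h^*(s))\le11Ht<\mathrm{gap}_g(s).$$
So $\pi_h^*(s)$ is the greedy action of $g$. ∎

Let $p_h$ be the probability that $s\sim d_h^*$ has $\mathrm{gap}_h(s)\ge16Ht$ and $\hat\pi_h$ does not play $\pi_h^*(s)$. The performance difference identity gives
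$$\mathrm{SubOpt}(\hat\pi)=\sum_h\mathbb E_{s\sim d_h^*}\big[Q_h^{\hat\pi}(s,\pi_h^*(s))-V_h^{\hat\pi}(s)\big]\le H\,\Gamma(16Ht)+H\sum_hp_h.\tag{7}$$

### A.3 Proof of Theorem 1

The next lemma is the stable-lottery argument of Cheng et al. (2020), with states as voters.

**Lemma 5.** *For any finite nonempty $\mathcal V_h$ and any $k\in\mathbb N$, some distribution $\Lambda_h$ satisfies (2).*

*Proof.* By the minimax theorem, it suffices to answer each distribution $\nu$ of the challenger. Draw the $k$ members independently from $\nu$. At any state, the $k+1$ scores are exchangeable. The challenger's score is therefore strictly the smallest with probability at most $1/(k+1)$. ∎

Apply (2) with the challenger $f_h^\circ\in\mathcal V_h$. By (5) and Assumption 1,
$$\mathbb E_{U\sim\Lambda_h}\,d_h^*(B(U,f_h^\circ))\le C^*\Big(\frac2{k+1}+\frac{4(k+1)\iota}K\Big).$$
By Lemma 3, the exceptional sets of any committee have total $d_h^*$-mass at most $4kC^*\beta/t$.

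Put $x=(t/H)\sqrt{K/\iota}$. Then $\beta/t=18/x^2$ and $\iota/K\le1/x^2$. Lemma 4 gives
$$p_h\le C^*\Big(\frac2{k+1}+\frac{80k}{x^2}\Big).$$
If $x\ge1$, then $x\le k\le2x$, so $p_h\le162C^*/x$. If $x<1$, this bound is trivial because $C^*\ge1$. Substituting into (7) proves the first claim. Under Assumption 2, $\Gamma(\Delta)=0$, which gives the second. ∎

### A.4 Proof of Theorem 2

Let $Z_h$ be the set of state-action pairs at which $|g-\Pi f|>6t$ for some passing pair $(g,f)$ of step $h$.

**Lemma 6.** *$\mu_h(Z_h)\le32\,\mathfrak s\beta/\tau$.*

*Proof.* Put $\eta=8\beta/\tau$ and suppose that $\mu_h(Z_h)>4\mathfrak s\eta$. Draw $2\mathfrak s+1$ independent points $z_i$ from $\mu_h$ conditioned on $Z_h$. For each, choose a witness $u_i=g-\Pi f$ that depends only on $z_i$.

By Lemma 2, for $j\ne i$ the event $|u_i(z_j)|>6\tau$ has probability at most $\eta/\mu_h(Z_h)$. Call $i$ good if this occurs for no $j\ne i$. Each $i$ is good with probability more than $1/2$. Some outcome therefore has more than $\mathfrak s$ good indices, which contradicts Definition 2. ∎

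For a passing pair, $T_if-g\le8t$ outside $Z_i$, and $T_if-g\le2H$ everywhere. By (6), every $s\in\bigcup_{g\in\mathcal V_h}D_h(g)$ satisfies
$$2H\sum_{i\ge h}\mathbb P_{\pi^*}\{(s_i,a_i)\in Z_i\mid s_h=s\}>Ht.$$
With $U=\mathcal V_h$, the set $B(U,f_h^\circ)$ is empty. Lemma 4, Markov's inequality and Lemma 6 give
$$p_h\le\frac2t\sum_id_i^*(Z_i)\le\frac{64\,C^*H\mathfrak s\beta}{t\tau}.$$
The first claim now follows from (7).

For linear classes we use the following argument of Alon (2009).

**Lemma 7.** *For linear classes with $\varrho:=\tau/t\le1/4$, we have $\mathfrak s\le\varrho^{-2p}$, where $p=\lceil9d\varrho^2\rceil$.*

*Proof.* Given a star of size $n$, let $A_{ij}=(u_i(z_j)/u_i(z_i))^p$. Its diagonal entries are $1$, and its other entries are at most $\varrho^p$ in absolute value. It is the entrywise $p$-th power of a matrix of rank at most $d$. Hence its rank is at most
$$r=\binom{d+p-1}p\le\Big(\frac{e(d+p)}p\Big)^p\le(2\varrho^2)^{-p},$$
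where the last step uses $e/9+e/16<1/2$. Since $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\|A\|_F^2$,
$$n\le r(1+n\varrho^{2p})\le r+n/2.$$
So $n\le2r\le\varrho^{-2p}$. ∎

Take $t=\Delta/(16H)$ and $\tau=\varrho t$, where $\varrho=\max\{16\rho,\,1/(4\sqrt d)\}\le1/4$. Then $\tau\ge\zeta$ and $\iota=\tilde O(d)$. If $\rho\le1/(64\sqrt d)$, then $p=1$ and $\mathfrak s/\varrho^2\le256d^2$. Otherwise $\varrho=16\rho$ and $\mathfrak s/\varrho^2\le256d^2\varrho^{-18d\varrho^2}$. Substituting into the first claim completes the proof. ∎

## Appendix B. Proofs of the Lower Bounds

We use the identity
$$\mathrm{SubOpt}(\pi)=\mathbb E_\pi\sum_h\big(V_h^*(s_h)-Q_h^*(s_h,a_h)\big).\tag{8}$$
A state has a single action unless we say otherwise.

### B.1 Hidden layers

A *hidden layer* is a set of states, called labels, partitioned uniformly at random into *types* of $L$ labels each. The partition is part of the unknown MDP. A transition into the layer picks a type and then a uniform label of that type. Rewards and transitions out of a label depend only on its type. The features, classes and behavior treat all labels alike.

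The *erased data* are the data with every label replaced by a blank.

**Lemma 8.** *Suppose there are at most two hidden layers, with independent partitions. Averaged over the partitions, the data are within total variation $K^2/L$ of the erased data filled in with independent uniform labels.*

*Proof.* Condition on the erased data and on all visited types, which are independent of the partitions. In a given layer, the labels are distinct with probability at least $1-K^2/(2L)$. Given this, they form a uniform tuple of distinct labels, by symmetry. Independent uniform labels have the same two properties. Sum over the layers. ∎

We take $L=16K^2$. Up to total variation $1/16$, any algorithm can then be simulated from the erased data.

### B.2 Proof of Theorem 3(a) and (b)

**Construction of a hard instance.** Fix integers $m\ge2$ and $n\ge1$, and put
$$\ell=H-2,\qquad\lambda=\frac\zeta{2H},\qquad\alpha=\min\Big\{1,\ \frac C{6m},\ \frac{Cnm}{3000K\Delta^2}\Big\}.$$
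The unknown parameter $j=(j_1,\dots,j_n)$ is uniform on $[m]^n$. Step 2 has a hidden layer with types $(c,i)\in[n]\times[m]$. An absorbing state $o$ pays $1$ at step 2 and $1/2$ afterwards.

- **Step 1.** Action *go* pays $1$. With probability $\alpha$ it enters the hidden layer, and otherwise it leads to $o$. On entering, $c$ is uniform and $i$ has law $\frac12\mathbf 1\{i=j_c\}+\frac1{2m}$. Action *alt* pays $0$ and leads to a uniform type.
- **Step 2.** At a label of type $(c,i)$, action *keep* pays $1$. It leads to a state $x_{c,i}$ with probability $\lambda$, and otherwise to $o$. Action *quit* pays $0$ and leads to $o$.
- **Steps $3,\dots,H$.** At $x_{c,i}$, action $0$ stays at $x_{c,i}$ and pays a Bernoulli reward of mean $\frac12+\frac\Delta\ell(1-2\cdot\mathbf 1\{i=j_c\})$. At step 3 only, there is also an action $1$, which pays $1/2$ and leads to $o$.

At step 3, the optimal action is $1$ if $i=j_c$ and $0$ otherwise, with gap $\Delta$. Moreover, $V_3^*(x_{c,i})-V_3^*(o)\in\{0,\Delta\}$. So *keep* and *go* are optimal, with gaps at least $1$ and $1-\lambda\Delta\ge\Delta$.

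**Features.** Suppose $v_1,\dots,v_m\in\mathbb R^{d_0}$ are unit vectors with $|v_i^\top v_{i'}|\le\rho/6$ for $i\ne i'$, and that $2+nd_0\le d$. We pad all features with zeros.

At step 1, use one coordinate for each action. All backups are then exact.

At step 2, use one coordinate each for *keep*, *quit* and $o$. Replacing the transition of *keep* by a move to $o$ changes it by $2\lambda$ in $\ell_1$ norm. This changes any backup by at most $2\lambda H=\zeta$.

At later steps, give $(x_{c,i},0)$ the feature $(1,0,e_c\otimes v_i)$, and give the other pairs the feature $(0,1,0)$. Transitions preserve these features. The linear function $\frac12+\frac\Delta\ell(1-2v_i^\top v_{j_c})$ lies in $[0,1]$. It differs from the mean reward by at most $\rho\Delta/(3\ell)\le\zeta$.

So the inherent Bellman error is at most $\zeta$. For $H=3$, the rewards and transitions are also within $\zeta$ of linear.

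**Construction of the behavior policy.** Each episode follows one of two policies with equal probability. The first plays *go* and then *quit*. The second plays *alt* and then *keep*. At $x_{c,i}$ in step 3, it plays action $0$ with probability $q=2\alpha/C\le1/3$.

The ratio $d^*/\mu$ is at most:

- $2$ at *go* and at $o$;
- $2\alpha m$ at a label with action *keep*;
- $4\alpha m$ at $(x_{c,j_c},1)$;
- $\alpha/q$ at $(x_{c,i},0)$ for $i\ne j_c$.

Each is at most $2C/3$, so Assumption 1 holds.

**Information.** In the erased data, $j_c$ affects only the rewards at $(x_{c,j_c},0)$. Fix the other coordinates of $j$. Consider the reference law in which action $0$ has mean $\frac12+\frac\Delta\ell$ throughout block $c$.

For Bernoulli means in $[1/4,3/4]$, the KL divergence is at most $16/3$ times their squared difference. The divergence of the erased data from the reference law is therefore at most
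$$K\cdot\frac{\lambda q}{2nm}\cdot\ell\cdot\frac{16}3\Big(\frac{2\Delta}\ell\Big)^2\le\frac{22K\alpha\Delta^2}{Cnm}\le\frac1{128}.$$
By Pinsker's inequality, their total variation distance is at most $1/16$.

**Error probability.** Let $a_{c,i}=\hat\pi_3(1\mid x_{c,i})$. Under $d_3^*$, the policy errs at step 3 with probability $\mathrm{err}=\frac{\alpha\lambda}n\sum_cY_c$, where
$$Y_c=\frac{m+1}{2m}(1-a_{c,j_c})+\frac1{2m}\sum_{i\ne j_c}a_{c,i}\in[0,1].$$
For a fixed policy, let $\bar a$ be the mean of $a_{c,i}$ over $i$. The average of $Y_c$ over $j_c$ is $\frac{m+1}{2m}(1-\bar a)+\frac{m-1}{2m}\bar a\ge\frac14$.

The reference law does not depend on $j_c$. Subtracting $1/16$ for Pinsker's inequality and $1/16$ for Lemma 8 gives $\mathbb EY_c\ge1/8$. Hence
$$\mathbb E\,\mathrm{err}\ge\alpha\lambda/8.\tag{9}$$
Couple $\hat\pi$ with $\pi^*$ until their first disagreement. This shows that $\hat\pi$ takes some sub-optimal action with probability at least $\mathrm{err}$. By (8),
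$$R_K\ge\frac{\Delta\alpha\lambda}8=\frac{\rho\Delta^2}{16H^2}\,\alpha.$$

**Choice of parameters.** By Hoeffding's inequality and a union bound, normalized random sign vectors provide the $v_i$ whenever $d_0\ge144\rho^{-2}\log m$. For $m=2$, orthonormal vectors with $d_0=2$ also work. Let
$$m_n=\max\{2,\lceil\Delta\sqrt{K/n}\,\rceil\}\le K.$$
Considering separately whether $\Delta\sqrt{K/n}\ge1$, the choice $m=m_n$ gives
$$\alpha\gtrsim\min\{1,(C/\Delta)\sqrt{n/K}\}.\tag{10}$$

For (a), take $n=1$, $d_0=d-2\ge d/2$ and $m=\min\{m_1,M\}$, where $M=\max\{2,\lfloor e^{d\rho^2/288}\rfloor\}$. Then
$$\alpha\gtrsim\min\{1,\ C/(\Delta\sqrt K),\ CM/(\Delta^2K)\}.$$

For (b), take $d_0=\lceil144\rho^{-2}\log K\rceil$, $n=\lfloor(d-2)/d_0\rfloor$ and $m=m_n$. The hypothesis gives $n\ge1$ and $n\gtrsim d\rho^2/\log K$. Now apply (10). ∎

### B.3 Proof of Theorem 3(c)

We append a device of Liu et al. (2026), which makes a mistake of gap $\Delta$ cost a constant. Start from the three-step instance above, with $\ell=1$, but set $\lambda=\zeta/\Delta=\rho/5$. Add two steps, during which $o$ pays $1$.

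- Step 4 has a second hidden layer, with types $\pm$. At $x_{c,i}$, the previously optimal action now leads to type $+$, and the other action leads to type $-$.
- At these labels, *keep* pays $1$ and leads to $z_\pm$ according to the type. *Quit* pays $0$ and leads to $o$.
- At step 5, $z_+$ pays $1$. The state $z_-$ has actions $0,1,2$. A uniformly random unknown action $\omega\in\{1,2\}$ pays $1$, and the others pay $0$.
- A new initial action, *detour*, follows a separate path of zero rewards to a uniform label at step 4.

The optimal value equals $1$ throughout step 5 and $2$ throughout step 4. So the earlier gaps are unchanged, and all new sub-optimal actions lose at least $1$.

**Classes.** For $h\in\{3,4,5\}$, let $\mathcal F_h$ consist of the possible functions $Q_h^*$. These classes have sizes $m^n$, $1$ and $2$, and their backups are exact. For $h\in\{1,2\}$, let $\mathcal F_h$ contain only the function $Q_h^*$ obtained by setting $\lambda=0$. The backup error is at most $\lambda\Delta=\zeta$ at step 2, and zero at step 1.

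**Behavior.** Mix three policies equally. Two are the earlier ones, which now *quit* at step 4. The third plays *detour*, then *keep*, and plays action $0$ at $z_-$. The earlier coverage bounds grow by a factor $3/2$, so they are at most $C$. The new ratios are at most $6$.

**Risk.** The added steps reveal nothing about $j$ in the erased data, so (9) still holds. Couple $\hat\pi$ with the policy that plays *go*, *keep* and *keep* at steps 1, 2 and 4, and follows $\hat\pi$ otherwise. That policy reaches $z_-$ and misses $\omega$ with probability $\mathrm{err}\cdot(1-\hat\pi_5(\omega\mid z_-))$.

On this event, $\hat\pi$ either does the same or has deviated earlier. In both cases the sum in (8) is at least $1/2$. Since $\omega$ is independent of the data and of $j$,
$$R_K\ge\tfrac14\,\mathbb E\,\mathrm{err}\ge\alpha\rho/160.$$
Take $n=\lfloor\log N/\log K\rfloor$ and $m=m_n$. Then $m^n\le N$, and (10) completes the proof. ∎

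### B.4 Proof of Theorem 4

Both parts share their first two steps. Let $b\in\{0,1\}$ be uniform and unknown, and let step 2 be a hidden layer with types $\pm$.

At step 1, actions $0$ and $1$ pay $1$. Action $b$ leads to type $+$, and action $1-b$ leads to type $-$. Action *alt* pays $0$ and leads to a uniform type. At step 2, *keep* pays $1$ and leads to $y_\pm$ according to the type. *Quit* pays $0$ and leads to an absorbing state $o$, which pays $1/2$ per step.

The features are one-hot in the action at steps 1 and 2, and constant at step 3. So the backups at steps 1 and 2 are exact.

With probability $1/2$, an episode plays a uniform action in $\{0,1\}$ and then *quit*. Otherwise it plays *alt* and then *keep*. The policy that plays $b$ and then *keep* has concentrability $4$. The erased data are independent of $b$. By Lemma 8, $\hat\pi$ fails to play $b$ with probability at least $1/2-1/16\ge1/3$.

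**(a)** Make $y_\pm$ absorbing, with reward $\frac12\pm\frac\Delta{2(H-2)}$ per step. Use a constant feature at all steps from 3 onwards. The inherent Bellman error is at most $\Delta/(2(H-2))\le\zeta$. Every gap is at least $\Delta$, and $b$ is the optimal first action. By (8), $R_K\ge\Delta/3$.

**(b)** Put $\lambda=\zeta/3$. The state $y_+$ pays $(1+\lambda)/2$, and $y_-$ pays $1/2$. From $y_\pm$, the process moves to $z_\pm$ with probability $\lambda$, and otherwise to $o$.

Both $z_+$ and $z_-$ have actions $0,1,2$. Action $0$ pays $1/2$, and the behavior always plays it. The other actions pay $0$, except that a uniformly random unknown $\omega\in\{1,2\}$ pays $1$ at $z_-$.

With seven one-hot features at step 4, the inherent Bellman error is at most $\lambda/2+2\lambda\le\zeta$. Since $V_3^*(y_+)=V_3^*(y_-)=1+\lambda/2$, both initial actions $0$ and $1$ are optimal. Every positive gap is at least $1/2$, and the optimal policy that starts with $b$ has concentrability $4$.

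The data are independent of $\omega$, so any choice at $z_-$ loses $1/2$ on average. A policy that does not start with $b$ either plays *alt* or *quit*, losing at least $1$, or reaches $z_-$ with probability $\lambda$. Its expected loss is thus at least $\lambda/2$. The minimax risk is at least $\lambda/6=\zeta/18$. ∎
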